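# DECOYS: Hiding from Reference-Only Test Locations in Two-Sample Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean embedding tests compare two distributions at a set of test locations. When query samples are scarce, it is natural to take every location from the reference sample, so that the embeddings are compared only on the reference support. In this paper, we ask which kernels still separate all distributions. We show that they are exactly the characteristic kernels obeying a strict maximum principle. Such kernels exist on an interval, but **no continuous kernel in dimension two or more is one of them**. For characteristic kernels, the missed query can be a single point outside the reference support, against which the permutation test has vanishing power. We also determine the size of the failure. For every integrable translation-invariant kernel on $\mathbb R^d$, some reference distribution allows all but a $4(3/4)^{d/2}$ fraction of the query mass to move arbitrarily far away without changing any mean score. The Gaussian kernel shows that this is sharp up to the factor $4$. Aggregating up to $d$ Gaussian bandwidths does not restore identification, whereas adding a nearest-neighbor score does.

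## 1 Introduction

Monitoring systems often compare a small query batch from $Q$ with a large reference sample from $P$. The LOTTERY test of Tian et al. (2026) handles this asymmetry by building scalar scores, called reference-dependent representations (RDRs), from the reference sample alone. Its consistency theorem assumes that some score has different means under $P$ and $Q$. The scores meant to ensure this are the mean embedding RDRs (ME-RDRs) $x\mapsto\kappa(x,v)$, where $\kappa$ is characteristic and $v$ is a reference point.

**Related works.** Characteristic kernels separate distributions when embeddings are compared everywhere (Sriperumbudur et al., 2010). For analytic characteristic kernels, locations drawn from a Lebesgue density suffice (Chwialkowski et al., 2015; Jitkrittum et al., 2016). This is the guarantee that Tian et al. invoke. Nyström tests draw locations from both samples (Chatalic et al., 2025). Choi and Kim (2024) prove inconsistency for a fixed number of random Fourier features. Our obstruction persists with infinitely many locations.

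Conditions on the support of one measure also arise in MMD optimization. Rosenzweig et al. (2026) study vanishing witness gradients for energy kernels. Logarajah et al. (2026) use witness values and derivatives for the Gaussian kernel on the line, where the sign of a Lagrange multiplier plays a role similar to that in our Lemma A.1.

Our tools come from potential theory: equilibrium measures, balayage, and the maximum principles of Frostman and Ugaheri (Ohtsuka, 1957; Fuglede, 1960). Dimension two is a known barrier for bounded Green functions of Markov processes. The closest result we know is that of Sasaya (2022): a complete resistance metric with finite Ahlfors regular conformal dimension has conformal dimension below two. We assume neither a Markov property nor metric regularity.

**The missing case.** Reference data need not have a density. They may be quantized, or lie on a manifold. This paper asks: *can the kernel be chosen so that reference-only locations detect every alternative, and if not, how much can they miss?*

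**Contributions.** First, we characterize the kernels that work and prove that none exists beyond dimension one. Second, we find, within a factor of four in every dimension, how much query mass the best integrable translation-invariant kernel forces to remain at bounded distance. Third, we derive the consequences for aggregation and test power.

**Overview.** Section 2 fixes notation and Section 3 gives an example. Section 4 states the main results. Section 5 treats several kernels, and Section 6 treats power. Appendix A contains all proofs.

## 2 Preliminaries

**Embeddings.** The space $\mathcal X$ is compact metric or $\mathbb R^d$. All kernels are bounded, continuous, symmetric and positive semidefinite. We write $\mathcal P(S)$ for the Borel probability measures on $S$. For a finite signed measure $\nu$, let
$$\mu_\nu(v)=\int\kappa(x,v)\,d\nu(x),\qquad I(\nu)=\int\mu_\nu\,d\nu .$$
In the reproducing kernel Hilbert space $\mathcal H$, we have $\langle\mu_\nu,\mu_\sigma\rangle=\int\mu_\nu\,d\sigma=\int\mu_\sigma\,d\nu$. The kernel is *characteristic* if $I(Q-P)>0$ for all distinct $P,Q\in\mathcal P(\mathcal X)$.

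**Equilibrium measures.** Let $S$ be compact and $g$ continuous. Then $\frac12I(\beta)-\int g\,d\beta$ has a minimizer $\beta\in\mathcal P(S)$. Differentiating toward point masses gives
$$\mu_\beta-g\ge c\ \text{ on }S,\qquad \mu_\beta-g=c\ \text{ on }\operatorname{supp}\beta,\qquad c=\int(\mu_\beta-g)\,d\beta. \tag{1}$$
For $g=0$, we call the minimizer an *equilibrium measure* of $S$, and $c$ its *energy*. The kernel satisfies *Frostman's principle* if
$$\sup_{\mathcal X}\mu_\nu=\max_{\operatorname{supp}\nu}\mu_\nu \tag{2}$$
for every nonzero, compactly supported measure $\nu\ge0$.

**The test.** LOTTERY splits the reference sample into training, calibration and held-out sets of sizes $n_{\rm tr},n_{\rm cal},n_{\rm hold}$. The training set determines the scores $f$. A batch $Z$ receives the statistic
$$T(Z)=\sum_f\lambda_f\bigl(\bar f(Z)-\bar f(X^{\rm cal})\bigr)^2,$$
where bars denote averages and $\lambda_f\ge0$ absorbs standardization and weighting. Given a query batch $Y$ of size $m$, draw uniform size-$m$ subsets $Z_1,\dots,Z_B$ of $X^{\rm hold}\cup Y$. The test rejects when $T(Y)$ exceeds the empirical $(1-\alpha)$-quantile of $T(Z_1),\dots,T(Z_B),T(Y)$.

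## 3 Motivation

Let $P$ be uniform on a unit circle in $\mathbb R^3$, and let $\kappa(x,v)=e^{-t|x-v|^2}$ with $0<t\le1$. This range contains the median heuristic. At every point of the circle, $\mu_P$ takes the value
$$e^{-2t}\,\frac1{2\pi}\int_0^{2\pi}e^{2t\cos\varphi}\,d\varphi\le e^{-2t+t^2}\le e^{-t}.$$
The point $y$ at height $h$ on the axis has similarity $e^{-t(1+h^2)}$ to every point of the circle. For a suitable $h$, the two values agree. A query that repeats $y$ therefore has the correct mean score at every possible reference location.

One might blame the smoothness or symmetry of this kernel, and turn to a rough or deep kernel. The next section shows that this cannot remove the problem.

## 4 Identification from Reference-Only Locations

### 4.1 Reference-Characteristic Kernels

**Definition 4.1.** A distribution $Q$ *matches* $P$ if $\mu_Q=\mu_P$ on $\operatorname{supp}P$. It is a *decoy* for $P$ if also $Q\ne P$. A kernel is *reference-characteristic* if no distribution has a decoy.

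**Theorem 4.2.** *Let $\mathcal X$ be compact without isolated points. A characteristic kernel is reference-characteristic if and only if, for every $\nu\in\mathcal P(\mathcal X)$, the function $\mu_\nu$ attains its maximum only on $\operatorname{supp}\nu$.*

**Remark 4.3.** The Laplace kernel $e^{-|x-v|}$ is reference-characteristic on any compact interval. Indeed, $\mu_\nu$ is strictly convex in each gap of the support and strictly decreases away from its convex hull. This is closely related to the positivity of weightings on the line (Leinster, 2013).

### 4.2 No Kernel Works beyond Dimension One

**Theorem 4.4.** *No kernel on $\mathcal X=[0,1]^d$, $d\ge2$, is reference-characteristic. Moreover, for every characteristic kernel on $\mathcal X$ there is a finite set $S$ with the following properties.*

*(a) Every $P$ with support $S$ hides arbitrary contamination: there is $\rho>0$ such that, for every $R\in\mathcal P(\mathcal X)$, some distribution $Q\ge\rho R$ matches $P$.*

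*(b) There are $P\in\mathcal P(S)$ and $y\notin S$ such that $\delta_y$ is a decoy for $P$.*

The main step is to show that Frostman's principle fails for every characteristic kernel on every compact metric space of covering dimension at least two. We build planar coordinates from the kernel, together with a measure whose embedding has a quadratic peak in those coordinates. Deleting a disc of radius $\delta$ around the peak removes mass $O(\delta^2)$. By continuity alone, this changes the local shape of the embedding by $o(\delta^2)$. The peak survives, but it now lies outside the support.

### 4.3 How Much Mass Can Be Hidden

Let $\kappa(x,v)=\psi(x-v)$ on $\mathbb R^d$. Call $\theta\in[0,1)$ *concealable* if there is a compactly supported $P$ with the following property: for every distribution $R$ supported sufficiently far from $\operatorname{supp}P$, some distribution $Q\ge\theta R$ matches $P$. Define the *retained fraction*
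$$\operatorname{ret}(\psi)=1-\sup\{\theta:\theta\text{ is concealable}\}.$$
A reference-characteristic kernel would have $\operatorname{ret}(\psi)=1$.

**Theorem 4.5.** *For every $d\ge1$,*
$$\left(\tfrac34\right)^{d/2}\ \le\ \sup_\psi\operatorname{ret}(\psi)\ \le\ 4\left(\tfrac34\right)^{d/2},$$
*where the supremum is over all nonzero, continuous, integrable, positive definite $\psi:\mathbb R^d\to\mathbb R$. Every Gaussian kernel satisfies the lower bound.*

The upper bound needs no isotropy, monotonicity or smoothness. At $d=512$, the dimension of ResNet-18 features, it is below $10^{-31}$.

The proof also has a potential-theoretic reading. Ugaheri's principle is (2) weakened to an inequality with a multiplicative constant. The least such constant achieved by any kernel in this class lies between $\frac14(4/3)^{d/2}$ and $(4/3)^{d/2}$.

## 5 Aggregation from Multiple Kernels

The results above fix the kernel before $P$. The next result gives one reference distribution that defeats every small grid of Gaussian bandwidths, even a grid chosen with knowledge of $P$.

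**Theorem 5.1.** *(a) Let the support of $P$ consist of $d+1$ affinely independent points of $\mathbb R^d$ whose pairwise distances are distinct. For any $J\le d$ Gaussian bandwidths, there is $\rho>0$ such that, for every distribution $R$, some distribution $Q\ge\rho R$ matches $P$ under all $J$ kernels.*

*(b) There are $2d+1$ kernels on $[0,1]^d$ such that, for every $P$, only $P$ itself matches $P$ under all of them.*

## 6 Theoretical Analysis of Test Power

We first show that a point decoy defeats the finite-sample test.

**Theorem 6.1.** *Let $P$ be finitely supported and let $Q=\delta_y$ be a decoy for $P$. Run LOTTERY with ME-RDRs only, using any number of reference locations, any weights, any $B$, and $n_{\rm hold}\ge m$. Then*
$$\Pr(\text{reject})\le\frac{C}{1-\alpha}\left(\frac1{\sqrt m}+\sqrt{\frac m{n_{\rm cal}}}\right),$$
*where $C$ depends only on $\kappa$ and $P$.*

Thus the power tends to zero in the asymmetric regime $1\ll m\ll n_{\rm cal}$, although $P$ and $Q$ have disjoint supports.

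We next show that another component of LOTTERY closes the gap. Let $f_{\rm kNN}(x)$ be the mean distance from $x$ to its $k$ nearest training points.

**Proposition 6.2.** *Let $\mathcal X$ be compact, $\kappa$ characteristic and $P\ne Q$. Use $f_{\rm kNN}$ together with the ME-RDRs at the first $L$ training points. If $L\to\infty$ and $k/n_{\rm tr}\to0$, then with probability tending to one some score satisfies $\mathbb E_Qf\ne\mathbb E_Pf$.*

This is the mean gap needed in the consistency proof of Tian et al.

## 7 Conclusion

Beyond dimension one, no choice of kernel makes reference-only mean embeddings identify every distribution. In high dimension, every integrable translation-invariant kernel can miss almost all of the query mass. The full LOTTERY family does identify every distribution on a compact space, because its nearest-neighbor score detects mass outside the support.

Our counterexamples have singular reference distributions, which is unavoidable for analytic characteristic kernels. Theorems 4.5 and 5.1 concern population means, and we prove a finite-sample power bound only for point decoys. For $d\ge2$, the least number of continuous kernels that suffices on $[0,1]^d$ lies between $2$ and $2d+1$. We have not determined it.

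## A Proofs of Theoretical Results

### A.1 Detailed Proofs of Theorem 4.2

We begin by turning a violation of Frostman's principle into decoys.

**Lemma A.1.** *Let $\mathcal X$ be compact without isolated points, and let a characteristic kernel violate (2). Then some finite set $S$ has property (a) of Theorem 4.4. If $\mathcal X\setminus S$ is connected, it also has property (b).*

*Proof.* Since $\kappa$ is characteristic, $I$ is strictly convex on $\mathcal P(\mathcal X)$. Hence $\mathcal X$ has a unique equilibrium measure $w_{\mathcal X}$. Fix $z\in\operatorname{supp}w_{\mathcal X}$.

Choose $\nu\in\mathcal P(\mathcal X)$ and $x_0$ with $\mu_\nu(x_0)>\max_{\operatorname{supp}\nu}\mu_\nu$. This strict inequality survives a fine discretization of $\nu$ and small moves of its atoms. We may therefore assume that $\operatorname{supp}\nu$ is finite and omits $z$.

For a finite set $S$ and a point $x$, let $\beta_x$ and $c_S(x)$ be the minimizer and constant in (1) for $g=\kappa(x,\cdot)$. The embedding $\mu_{\beta_x}$ is the projection of $\kappa(x,\cdot)$ onto the convex set $\{\mu_\beta:\beta\in\mathcal P(S)\}$. So $c_S$ is continuous. For $S=\operatorname{supp}\nu$, integrating (1) against $\nu$ gives
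$$c_S(x_0)\le\int\mu_\nu\,d\beta_{x_0}-\mu_\nu(x_0)<0. \tag{3}$$

Now let $S\subset\operatorname{supp}\nu$ be a minimal nonempty set for which $c_S$ takes a negative value. Let $w$ be its equilibrium measure, with energy $e$. Suppose $\mu_w(s)>e$ for some $s\in S$. Then $\operatorname{supp}w\subsetneq S$, and (3) with $(w,s)$ in place of $(\nu,x_0)$ contradicts minimality. Hence $\mu_w=e$ on $S$.

If $c_S(x)<0$, then $\operatorname{supp}\beta_x=S$ by minimality, because $\beta_x$ also minimizes over its own support with the same constant. Integrating the equality in (1) against $w$ then gives $c_S(x)=e-\mu_w(x)$. Thus
$$c_S(x)<0\quad\Longrightarrow\quad\mu_w(x)>e. \tag{4}$$
Fix $x_+$ with $c_S(x_+)<0$.

If $\mu_w\ge e$ everywhere, then $I(\sigma)\ge2\int\mu_w\,d\sigma-e\ge e$ for all $\sigma\in\mathcal P(\mathcal X)$. This would give $w=w_{\mathcal X}$, contrary to $z\notin S$. So some $x_-$ has $\mu_w(x_-)<e$, and $c_S(x_-)\ge0$ by (4). Neither $x_+$ nor $x_-$ lies in $S$.

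*Property (a).* Put $\Phi(x)=(\kappa(x,s))_{s\in S}\in\mathbb R^S$. The vectors $\Phi(s)$, $s\in S$, are affinely independent, since a dependence would give a nonzero signed measure of zero mass and zero energy. They span the affine hyperplane $\{u:\sum_s w(\{s\})u_s=e\}$, and $\Phi(x_+)$ and $\Phi(x_-)$ lie strictly on opposite sides of it.

If $\operatorname{supp}P=S$, then $\mu_P|_S$ is therefore interior to the convex hull of $\Phi(S\cup\{x_+,x_-\})$. Since $\Phi$ is bounded, for small $\rho>0$ this hull contains $(\mu_P-\rho\mu_R)|_S/(1-\rho)$ for every $R$. Write this vector as $\mu_{Q'}|_S$ with $Q'$ a distribution, and take $Q=\rho R+(1-\rho)Q'$.

*Property (b).* By connectedness, $c_S(y)=0$ for some $y\notin S$. Then (1) says that $\delta_y$ matches $P=\beta_y$. ∎

*Proof of Theorem 4.2.* Suppose that maxima are attained only on supports, and let $Q$ match $P$. Let $w$ be the equilibrium measure of $S=\operatorname{supp}P$, with energy $e$. By (1) and the hypothesis, $\mu_w=e$ on $S$ and $\mu_w<e$ off $S$. Moreover,
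$$\int\mu_w\,dQ=\int\mu_Q\,dw=\int\mu_P\,dw=e.$$
So $Q(S)=1$. It follows that $I(Q-P)=\int_S(\mu_Q-\mu_P)\,d(Q-P)=0$, and $Q=P$.

Conversely, let $\kappa$ be reference-characteristic. It satisfies (2), since otherwise Lemma A.1 with a point mass $R$ outside $S$ would give a decoy. Suppose that $\mu_\nu$ attains its maximum at $x\notin\operatorname{supp}\nu$. Apply (1) on $\operatorname{supp}\nu$ with $g=\kappa(x,\cdot)$, obtaining $\beta$ and $c$. Integration against $\nu$ gives $c\le0$.

Let $w$ be the equilibrium measure of $\operatorname{supp}\beta$, with energy $e$. Then $\mu_w\ge e$ on $\operatorname{supp}\beta$ by (1), and $\mu_w(x)\le e$ by (2). Hence
$$c=\int\mu_w\,d\beta-\mu_w(x)\ge0.$$
So $c=0$, and $\delta_x$ is a decoy for $\beta$, a contradiction. ∎

### A.2 Detailed Proofs of Theorem 4.4

A kernel that is not characteristic has decoys by definition. Removing a finite set from $[0,1]^d$, $d\ge2$, leaves it connected. By Lemma A.1, it remains to prove the following.

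**Proposition A.2.** *No characteristic kernel on a compact metric space of covering dimension at least two satisfies (2).*

*Proof.* Suppose that $\kappa$ satisfies (2).

**Step 1: planar coordinates.** There are a continuous $G:\mathcal X\to\mathbb R^2$ and $\eta>0$ such that every continuous map within uniform distance $2\eta$ of $G$ has a zero. For the cube, take $G(x)=(x_1-\frac12,x_2-\frac12)$ and use Brouwer's theorem. In general, this is the existence of a map with a stable value (Hurewicz and Wallman, 1941, Theorem VI 2).

The constants and the functions $\kappa(\cdot,y)$ span a dense subspace of $C(\mathcal X)$. Indeed, an annihilating signed measure has zero mass and zero embedding, so it vanishes. Hence there are a finite set $A$ and vectors $b_y\in\mathbb R^2$ such that
$$f=\sum_{y\in A}b_y\,\kappa(\cdot,y)$$
is within $\eta$ of $G$ after adding a constant. It follows that $f(\mathcal X)$ contains a disc of radius $\eta$.

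**Step 2: discarding a null set.** Put $V(x)=\kappa(x,x)$ and $N_y=\{x:\kappa(x,y)\ge V(x)\}$. We claim that the compact set $f(N_y)$ has area zero.

Applied to point masses, (2) gives $\kappa(x,x')\le\min\{V(x),V(x')\}$. For $x,x'\in N_y$, apply (2) to $\delta_x+\delta_{x'}$ and evaluate at $y$:
$$V(x)+V(x')\le\max\{V(x),V(x')\}+\kappa(x,x').$$
Thus $\kappa(x,x')=\min\{V(x),V(x')\}$ on $N_y$.

Order any points $x_1,\dots,x_n\in N_y$ by increasing $V$. The increments $\kappa(x_{i+1},\cdot)-\kappa(x_i,\cdot)$ are then orthogonal in $\mathcal H$, with squared norms $V(x_{i+1})-V(x_i)$. Pairing $h\in\mathcal H$ with a signed sum of these increments gives
$$\sum_i|h(x_{i+1})-h(x_i)|\le\|h\|_{\mathcal H}\sqrt{\max V}.$$
Apply this to both coordinates of $f$. Every $r$-separated subset of $f(N_y)$ has $O(1/r)$ points as $r\to0$, so $f(N_y)$ has area $O(r)$. This proves the claim.

A continuous map on a compact metric space has a Borel right inverse on its image (Federer and Morse, 1943). By Lusin's theorem, there are a compact set $K\subset f(\mathcal X)\setminus\bigcup_{y\in A}f(N_y)$ of positive area and a continuous map $a\mapsto x_a$ on $K$ with $f(x_a)=a$. Each $x_a$ satisfies $\kappa(x_a,x_a)>\max_{y\in A}\kappa(x_a,y)$.

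Replace $K$ by its intersection with a small closed disc around one of its density points, and set $E=\{x_a:a\in K\}$. By continuity, there is then $\gamma>0$ with
$$\kappa(x,x')\ge\kappa(x,y)+\gamma\qquad(x,x'\in E,\ y\in A). \tag{5}$$

**Step 3: a movable quadratic peak.** For $a\in\mathbb R^2$, let
$$\tau_a=\sum_{y\in A}(C+2a\cdot b_y)\,\delta_y,$$
where $C$ is so large that all weights are positive for $a\in K$. Then $\mu_{\tau_a}=\mu_{\tau_0}+2a\cdot f$. Choose $\varepsilon>0$ with $\varepsilon\|\mu_{\tau_a}\|_\infty\le\gamma/4$ for all $a\in K$.

Let $\lambda\in\mathcal P(E)$ be the minimizer in (1) for $g=-\varepsilon(\mu_{\tau_0}+|f|^2)$. Note that $\lambda$ does not depend on $a$. For $a\in K$, the positive measure $\nu_a=\lambda+\varepsilon\tau_a$ satisfies
$$\mu_{\nu_a}\ge c+\varepsilon|a|^2-\varepsilon|f-a|^2\quad\text{on }E,$$
with equality on $\operatorname{supp}\lambda$. Combining this with (5) gives
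$$\mu_{\nu_a}(x_a)-\mu_{\nu_a}(x)\ge\begin{cases}\varepsilon|f(x)-a|^2,&x\in\operatorname{supp}\lambda,\\ \gamma/2,&x\in A.\end{cases} \tag{6}$$

**Step 4: deleting a disc.** A finite measure on the plane has finite upper density at Lebesgue-almost every point. Apply this to the image of $\lambda$ under $f$. Since $K$ has positive area, there are $a\in K$ and $0<M<\infty$ such that
$$\lambda\{|f-a|<\delta\}\le M\delta^2\qquad\text{for all }\delta>0.$$
Define $\nu=\lambda|_{\{|f-a|\ge\delta\}}+\varepsilon\tau_a$ and $\omega(x)=\sup_z|\kappa(x_a,z)-\kappa(x,z)|$. Replacing $\nu_a$ by $\nu$ changes the left side of (6) by at most $M\delta^2\omega(x)$.

By continuity of the right inverse, there is $r>0$, independent of $\delta$, such that $\omega(x)\le\varepsilon/(2M)$ whenever $x\in E$ and $|f(x)-a|<r$. For $x\in\operatorname{supp}\nu$, we obtain
$$\mu_\nu(x_a)-\mu_\nu(x)\ge\begin{cases}\varepsilon\delta^2/2,&x\in\operatorname{supp}\lambda,\ \delta\le|f(x)-a|<r,\\ \min\{\varepsilon r^2,\gamma/2\}-2M\|\kappa\|_\infty\delta^2,&\text{otherwise.}\end{cases}$$
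Both bounds are positive for small $\delta$. This contradicts (2). ∎

### A.3 Detailed Proofs of Theorem 4.5

*Proof of the upper bound.* Put $q=4(3/4)^{d/2}$. We may assume $q<1$, so $d\ge10$.

The function $\psi$ is integrable and uniformly continuous, so it vanishes at infinity. Its Fourier transform is nonnegative, and positive on an open set. A nontrivial trigonometric sum cannot vanish on an open set, so all Gram matrices at distinct points are invertible.

**Step 1: a level set of small energy.** The function $u\mapsto u^{3/2}\operatorname{vol}\{\psi\ge u\}$ is upper semicontinuous on $(0,\psi(0)]$ and is at most $u^{1/2}\|\psi\|_1$. So it attains a positive maximum at some $t$. Let $D=\{\psi\ge t\}$, and let $r$ be the radius of a ball with the same volume.

By the choice of $t$, we have $\operatorname{vol}\{\psi\ge u\}\le(t/u)^{3/2}\operatorname{vol}D$ for all $u>0$. The symmetric decreasing rearrangement of $\psi_+$ is therefore at most $t(r/|z|)^{2d/3}$.

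Riesz's inequality states that, for nonnegative $f,g,h$, the integral $\iint f(x)g(x-y)h(y)\,dx\,dy$ does not decrease when all three functions are so rearranged (Lieb and Loss, 2001, Theorem 3.7). For $\nu$ uniform on $D$, it yields
$$I(\nu)\le t\,m_d,\qquad m_d=\mathbb E|U-U'|^{-2d/3},$$
where $U,U'$ are independent and uniform on the unit ball.

Two unit balls with centers at distance $s$ overlap in a fraction $\Pr(2|U_1|>s)$ of their volume, where $U_1$ is the first coordinate of $U$. Hence
$$m_d=d\int_0^2 s^{d/3-1}\Pr(2|U_1|>s)\,ds=3\,\mathbb E|2U_1|^{d/3}=\frac{3\cdot2^{d/3}\,\Gamma(\frac d2+1)\,\Gamma(\frac d6+\frac12)}{\sqrt\pi\,\Gamma(\frac{2d}3+1)}.$$
For $a>0$, the Burnside and Stirling bounds are
$$\Gamma(a+\tfrac12)\le\sqrt{2\pi}\,(a/\mathrm e)^a,\qquad 1\le\frac{\Gamma(a+1)}{\sqrt{2\pi a}\,(a/\mathrm e)^a}\le \mathrm e^{1/(12a)}.$$
They give $m_d\le3\sqrt{3/2}\;\mathrm e^{1/(6d)}(3/4)^{d/2}<q$.

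Discretizing $\nu$, we find a finite subset of $D$ whose equilibrium measure $w$ has energy $0<e<qt$.

**Step 2: the reference distribution.** Minimize $\frac12I(\beta)-\int\psi\,d\beta$ over all nonnegative measures on $\operatorname{supp}w$, with no mass constraint. The minimizer satisfies $\mu_\beta\ge\psi$ on $\operatorname{supp}w$, with equality on $S=\operatorname{supp}\beta$. Its total mass $M$ obeys
$$eM=\int\mu_w\,d\beta=\int\mu_\beta\,dw\ge t.$$
So $M>1/q$. Set $P=\beta/M$. Then $\mu_{\delta_0}=M\mu_P$ on $S$.

**Step 3: the decoy.** Let $\theta=1-q$. Given $R$, let $\sigma$ be the signed measure on $S$ with $\mu_\sigma=\mu_R$ on $S$. Define
$$Q=\theta R+p\,\delta_0+(1-pM)P-\theta\sigma,\qquad p=\frac{\theta\,(1-\sigma(S))}{M-1}.$$
Then $Q$ has total mass one, and $\mu_Q=\mu_P$ on $S$.

As the distance from $\operatorname{supp}R$ to $S$ grows, $\sigma\to0$ uniformly in $R$. So $pM\to\theta M/(M-1)$, which lies in $(0,1)$ because $\theta<1-1/M$. For all sufficiently distant $R$, we thus have $p>0$ and $(1-pM)P\ge\theta\sigma$. Hence $Q$ is a distribution with $Q\ge\theta R$, and $\operatorname{ret}(\psi)\le q$. ∎

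*Proof of the lower bound.* By scaling, take $\psi(z)=\exp(-|z|^2/2)$. Let $w$ be a compactly supported distribution, and put $e=\max_{\operatorname{supp}w}\mu_w>0$.

Fix $x$ and let $g(z)=\exp(-|z-x|^2/4)$. This is the embedding of the measure $2^{d/2}\mathcal N(x,\mathrm{Id})$. Integrating $g$ against that measure gives $\|g\|_{\mathcal H}^2=(4/3)^{d/2}$. Also,
$$\mu_w(x)=\int g^2\,dw=\langle g,\mu_{gw}\rangle.$$
As in Schur's test, the inequality $2g(z)g(z')\le g(z)^2+g(z')^2$ gives
$$I(gw)\le\int g^2\mu_w\,dw\le e\,\mu_w(x).$$
By Cauchy–Schwarz, $\mu_w(x)^2\le(4/3)^{d/2}e\,\mu_w(x)$. Thus $\mu_w\le(4/3)^{d/2}e$ everywhere.

Now let $P$ witness that $\theta$ is concealable, and let $w$ be the equilibrium measure of $\operatorname{supp}P$. If $Q\ge\theta R$ matches $P$, then
$$e\le\int\mu_w\,dP=\int\mu_w\,dQ\le\theta\int\mu_w\,dR+(1-\theta)(4/3)^{d/2}e.$$
Sending the support of $R$ to infinity gives $1-\theta\ge(3/4)^{d/2}$. ∎

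### A.4 Detailed Proofs of Theorem 5.1

*Proof.* (a) Write $P=\sum_{i=0}^dp_i\delta_{s_i}$. Let the kernels be $\exp(-t_j|x-v|^2)$, with $t_1,\dots,t_J>0$ distinct. Define
$$\Psi(y_0,\dots,y_d)=\Bigl(\sum_ip_i\exp(-t_j|y_i-s_l|^2)\Bigr)_{j,l}\in\mathbb R^{J(d+1)}.$$
We claim that its derivative at $(s_0,\dots,s_d)$ is onto. If $(c_{jl})$ annihilates the range, then for every $i$,
$$\sum_{l\ne i}(s_i-s_l)\sum_jc_{jl}\,t_j\exp(-t_j|s_i-s_l|^2)=0.$$
The vectors $s_i-s_l$, $l\ne i$, are linearly independent, so each inner sum vanishes. For fixed $l$, the function $u\mapsto\sum_jc_{jl}t_j\exp(-t_ju)$ thus has $d\ge J$ distinct zeros. A nonzero sum of $J$ real exponentials has at most $J-1$ zeros. Hence $c=0$, proving the claim.

The image of $\Psi$ therefore contains a neighborhood of the vector of values $\mu_P(s_l)$ under the $J$ kernels. For small $\rho>0$ and every $R$, it contains the corresponding vector for $(P-\rho R)/(1-\rho)$. With $(y_i)$ a preimage, take $Q=\rho R+(1-\rho)\sum_ip_i\delta_{y_i}$.

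(b) By Kolmogorov (1957), there are continuous $\pi_0,\dots,\pi_{2d}:[0,1]^d\to\mathbb R$ such that every continuous function on the cube has the form $\sum_jg_j\circ\pi_j$ with $g_j$ continuous. Take $\kappa_j(x,v)=\exp(-|\pi_j(x)-\pi_j(v)|)$.

Suppose that $Q$ matches $P$ under every $\kappa_j$. The image of $P$ under $\pi_j$ has support $\pi_j(\operatorname{supp}P)$, so the image of $Q$ matches it under the Laplace kernel. By Remark 4.3, the two images coincide for each $j$. Then $P$ and $Q$ give the same integral to every continuous function. ∎

### A.5 Detailed Proofs of Theorem 6.1 and Proposition 6.2

*Proof of Theorem 6.1.* For $v\in\operatorname{supp}P$, put $\xi_v=\kappa(\cdot,v)-\mu_P(v)$. Then $\mathbb E_P\xi_v=0$ and $\xi_v(y)=0$. Let $a_v=\bar\xi_v(X^{\rm cal})$. After merging repeated locations,
$$T(Z)=\sum_v\lambda_v\bigl(\bar\xi_v(Z)-a_v\bigr)^2,\qquad T(Y)=\sum_v\lambda_va_v^2.$$
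Terms with $\operatorname{Var}_P\xi_v=0$ vanish on every batch. So $T(Z_1)<T(Y)$ implies $|\bar\xi_v(Z_1)-a_v|<|a_v|$ for some $v$ of positive variance, whatever the weights are.

Let $N$ count the held-out points in $Z_1$. It is hypergeometric, with mean at least $m/2$ and variance at most $m/4$. Chebyshev's inequality gives $\Pr(N<m/4)\le4/m$.

Given $N$ and $X^{\rm cal}$, the variable $m\bar\xi_v(Z_1)$ is a sum of $N$ independent copies of $\xi_v$ under $P$. By the Berry–Esseen theorem, it falls in a given interval of length $2m|a_v|$ with probability at most $C(1+m|a_v|)/\sqrt N$. Since $\mathbb E|a_v|\le C/\sqrt{n_{\rm cal}}$, a union bound over $\operatorname{supp}P$ gives
$$\Pr\bigl(T(Z_1)<T(Y)\bigr)\le C\bigl(m^{-1/2}+(m/n_{\rm cal})^{1/2}\bigr).$$
Rejection requires $T(Z_b)<T(Y)$ for at least $(1-\alpha)(B+1)$ indices $b$. Markov's inequality completes the proof. ∎

*Proof of Proposition 6.2.* Let $S=\operatorname{supp}P$. If $Q(S)=1$, then $\int_S(\mu_Q-\mu_P)\,d(Q-P)=I(Q-P)>0$. So $\mu_Q\ne\mu_P$ on a nonempty relatively open subset of $S$. This set has positive $P$-mass, and one of the $L$ locations falls in it with probability tending to one.

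If $Q(S)<1$, then $\mathbb E_Qf_{\rm kNN}\ge\Delta:=\int\operatorname{dist}(y,S)\,dQ(y)>0$. Cover $S$ by finitely many balls of radius $\Delta/4$ centered in $S$. Each has positive $P$-mass, so with probability tending to one each contains at least $k$ training points. On that event, $\mathbb E_Pf_{\rm kNN}\le\Delta/2$. ∎
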